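# REPRESENTATION OF STRONGLY CONVEX FUNCTIONS BY STOCHASTIC PROGRAMS WITH COMPLETE RECOURSE

Claude

*Autonomous unpublished manuscript*

We ask which convex functions of $m\ge 2$ variables arise as the expected recourse of a linear second-stage program with complete fixed recourse and random right-hand side. Every strongly convex function of class $C^{m+1}$ on an open convex set coincides, on any given compact subset, with such an expected recourse. If the function is of class $C^k$ with $k>3m$, the components of the right-hand side can be chosen independent. In both cases $O(m^2)$ second-stage equations suffice. Neither $m+1$ nor $3m$ can be replaced by a smaller real number. Strong convexity cannot be weakened to strict convexity, even for analytic functions.

*Key words.* Stochastic programs with recourse, strong convexity, exact representation, independent right-hand sides.

**1. Introduction.** This paper proves a converse to the structural results of Römisch and Schultz [12] on the two-stage problem

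$$(1.1)\qquad \min\{g(x)+Q_\mu(Ax):x\in C\},$$

$$(1.2)\qquad Q_\mu(Ax)=\int_{\mathbb R^s}h(z-Ax)\,\mu(dz),$$

$$(1.3)\qquad h(t)=\min\{q^Ty:Wy=t,\ y\ge0\}.$$

Here $g$ and $C\subset\mathbb R^m$ are convex, $A$ and $W$ are matrices with $s$ rows, and $\mu$ is a Borel probability measure on $\mathbb R^s$. We call $(A,W,q,\mu)$ a *model* if the following conditions hold.

(A1) The columns of $W$ positively span $\mathbb R^s$.

(A2) The set $M=\{u:W^Tu\le q\}$ is nonempty.

(A3) The measure $\mu$ has a finite first moment.

Then $M$ is a polytope, $h$ is its support function, and $Q_\mu$ is finite and convex [5], [18]. Two further conditions are used in [12].

(A4) The measure $\mu$ has a Lebesgue density.

(A5) For each simplicial cone $\mathcal K$, the probability $\mu(t+\mathcal K)$ is a locally Lipschitzian function of $t$.

Under (A1)–(A5) the gradient of $Q_\mu$ is locally Lipschitzian. Sufficient conditions for strong convexity were given in [12] and applied there to the stability of solutions. Schultz [14] extended them to all models in which $M$ has interior points, and risk-averse versions appear in [1], [2]. Thus a random right-hand side can turn a piecewise linear cost into a smooth, strongly convex one.

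Which smooth, strongly convex functions can be produced in this way? We say that a model *represents* $F$ on $V\subset\mathbb R^m$ if

$$(1.4)\qquad F(x)=Q_\mu(Ax)\quad\text{for all }x\in V.$$

Since $Q_\mu$ is globally Lipschitzian, we take $V$ compact. It is easy to satisfy (1.4) approximately, by means of a polyhedral approximation of $F$. The difficulty with equality is that all the functions $h(z-A\,\cdot)$ draw their slopes from one finite set.

For $m=1$ one can use $F''$, suitably scaled, as the distribution in a simple recourse model. This observation has been exploited for integer recourse [6]. For $A=I$ and $h(t)=\max_it_i$, the Williams–Daly–Zachary theorem of discrete choice [10] characterizes the representable functions by sign conditions on mixed derivatives, which most convex functions violate. If only the costs $q$ are random, the expected recourse is polyhedral [3]. We know of no earlier answer for $m\ge2$ when $A$, $W$ and $q$ may be chosen freely.

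In §2 we show that every strongly convex $F$ of class $C^{m+1}$ is represented on compact sets by models satisfying (A1)–(A5) (Theorem 2.4). Hence the minimization of such a function over a compact convex subset of its domain is exactly a problem (1.1) with $g=0$. With more than $3m$ derivatives, the components of $z$ can be taken independent (Theorem 2.5). In that case at most $13m^2$ univariate distributions and one linear program reproduce a function of $m$ variables. In §3 we prove that both orders of smoothness are optimal, among all models satisfying (A1)–(A3) and among all such models with independent components, respectively (Theorems 3.3 and 3.5).

The two orders have a simple interpretation. Suppose that the values of $F$ are to be prescribed on a grid with $N=R^m$ points. A joint distribution can place mass $1/N$ near each point, and it changes the expectation there by about $1/(NR)=R^{-m-1}$. With independent components, the $N$ values have to be stored in univariate distributions, at amplitude $N^{-2}$. The remaining components select a given value with probability $1/N$, which leaves $N^{-3}=R^{-3m}$.

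Several tools are borrowed. Formula (2.3) is a form of the inversion formula of discrete choice [10]. Passing from a signed representation to a positive one resembles the treatment of smooth convex bodies as differences of zonoids [13, §3.5]. Encoding a grid point by a single real number is the idea of Kolmogorov's superposition theorem [7], and we implement it with the coprime grids of Good [4]. Lemma 3.1 is a parametric version of the reduction of Wang and Sun [17]; see also [9]. The counting argument for Theorem 3.5 follows the pattern of Vitushkin [16] and Kolmogorov and Tikhomirov [8].

Throughout, $m\ge2$ and $X=[0,1]^m$. For noninteger $k$, class $C^k$ means that the derivatives of order $\lfloor k\rfloor$ are locally Hölder continuous with exponent $k-\lfloor k\rfloor$. A function is strongly convex if it remains convex after subtraction of $\kappa\|x\|^2$ for some $\kappa>0$. The letter $c$ denotes positive constants whose values may change from line to line.

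**2. Representation theorems.** We assemble models from smaller parts. A *block of size $n$* is a function

$$x\mapsto\int_{\mathbb R^n}h_0(z-A_0x)\,\theta(dz),$$

where $h_0$ is a maximum of finitely many linear forms, $A_0$ is a matrix, and $\theta$ is a finite nonnegative measure. The measure and the block are of

- *type I* if $\theta$ has a continuous density with compact support;
- *type II* if $\theta$ is a product of univariate measures with continuous densities and finite moments of all orders.

LEMMA 2.1. *A sum of blocks of one type, with total size $s$, is represented on $\mathbb R^m$ by a model with at most $s$ rows whose measure has the same type.*

PROOF. Discard blocks with zero measure. Normalize the other measures and move their masses into the functions $h_0$. Let $\mu$ be the product of these measures, stack the matrices $A_0$, and let $h$ be the sum of the functions $h_0$, each in its own group of variables. Then $h$ is the support function of a nonempty polytope, which we write as $\{u:W^Tu\le q\}$. Linear programming duality gives (1.3), (A1) and (A2). □

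Let $E$ consist of the coordinate vectors $e_i\in\mathbb R^m$ and their differences $e_i-e_{i'}$, $i<i'$. Put

$$\Omega(x)=\tfrac12\sum_{e\in E}(e^Tx)^2 .$$

The next lemma removes negative weights at the price of a multiple of $\Omega$.

LEMMA 2.2. *Let $\tau_0,\dots,\tau_r$, $1\le r\le m+1$, be linear forms on $\mathbb R^n$, and put $h_0=\max_i\tau_i$. Let $A_0$ be such that each $\tau_i(A_0x)$ is either zero or a coordinate of $x$. Suppose that*

$$(2.1)\qquad u(x)=\sum_{\iota=1}^b\gamma_\iota\int h_0(z-A_0x)\,\theta_\iota(dz)\qquad(x\in X),$$

*with real $\gamma_\iota$ and measures $\theta_\iota$ of one type. Whenever $\tau_i\circ A_0\ne\tau_{i'}\circ A_0$, assume that the image of each $|\gamma_\iota|\theta_\iota$ under $\tau_i-\tau_{i'}$ has, on $(-2,2)$, a continuous density bounded by $L$.*

*Then, with $L'=b(m+2)^2L$, the function $u+L'\Omega$ is on $X$ a sum of blocks of that type, with total size at most $bn+|E|+1$.*

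PROOF. Put $H=\sum_{i<i'}\max\{\tau_i,\tau_{i'}\}$. If the values of the $\tau_i$ are arranged in increasing order, $H-h_0$ is their linear combination with coefficients $0,1,\dots,r-1,r-1$. These coefficients are nondecreasing. By the rearrangement inequality, $H-h_0$ is therefore a maximum of finitely many linear forms.

In the terms of (2.1) with $\gamma_\iota<0$, replace $-h_0$ by $(H-h_0)-H$. This writes $u$ as a sum of $b$ blocks of size $n$, minus

$$(2.2)\qquad \int H(z-A_0x)\,\theta^-(dz),\qquad \theta^-=\sum_{\gamma_\iota<0}|\gamma_\iota|\theta_\iota .$$

For $\tau=\tau_i-\tau_{i'}$ we have $\max\{\tau_i,\tau_{i'}\}=\tau_{i'}+\tau_+$, and $\tau(A_0x)$ is zero or $\pm e^Tx$ with $e\in E$. The second derivative of $t\mapsto\int(\tau(z)-t)_+\,\theta^-(dz)$ is the image of $\theta^-$ under $\tau$. Hence, up to an affine function, (2.2) equals $\sum_{e\in E}f_e(e^Tx)$ on $X$, where $f_e\in C^2[-1,1]$ and $f_e''\le L'$.

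Extend $L'-f_e''$ to a continuous, compactly supported function $\vartheta_e\ge0$. Then

$$\tfrac12L'(e^Tx)^2-f_e(e^Tx)-\int(t-e^Tx)_+\vartheta_e(t)\,dt$$

is affine on $X$. The integral is a block of size one and of both types. Finally, an affine function $\alpha-a^Tx$ is the block $\int(t-a^Tx)\vartheta(t)\,dt$, where $\vartheta$ is a continuous, compactly supported probability density with mean $\alpha$. □

Next we reduce the representation problem to small perturbations of $\Omega$.

LEMMA 2.3. *Fix a type and numbers $k'>0$, $L>0$ and $s_0$. Suppose that, for every $u$ supported in $\operatorname{int}X$ with $\|u\|_{C^{k'}}\le1$, the function $u+L\Omega$ is on $X$ a sum of blocks of that type with total size at most $s_0$. Let $k>k'$, or let $k=k'$ be an integer.*

*Then every strongly convex $F\in C^k(U)$, where $U$ is open and convex, is on each compact $V\subset U$ a sum of blocks of that type with total size at most $s_0+m+1$.*

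PROOF. Translations of $x$ can be absorbed into the measures and dilations into the matrices. We may thus assume that $V$ has a compact convex neighbourhood $V'\subset U\cap\operatorname{int}X$. Take a smooth function $\chi$, supported in $\operatorname{int}V'$ and equal to one on $V$. Choose $\kappa>0$ such that $F_0=F-\kappa\Omega$ is convex.

Let $\rho_\eta$ be a product of $m$ smooth probability densities supported in $[-\eta,\eta]$. Then $\chi(F_0-F_0*\rho_\eta)\to0$ in $C^{k'}$ as $\eta\to0$. Fix $\eta$ so small that this norm is below $\kappa/(2L)$ and $V''=V'+[-\eta,\eta]^m\subset U$.

Approximate $F_0$ uniformly on $V''$ by a polyhedral function $\max_i\{a_i^Tx+b_i\}$. Then take a smooth probability density $\rho_0$ supported very near $1$, and put

$$G(x)=\iint\max_i\{a_i^T(x-w)+b_iw_0\}\,\rho_\eta(w)\rho_0(w_0)\,dw\,dw_0 .$$

This is a block of size $m+1$ and of both types. It is the convolution with $\rho_\eta$ of a function that can be made arbitrarily close to $F_0$ in the maximum norm on $V''$. Since $\eta$ is fixed, we can achieve $\|\chi(F_0*\rho_\eta-G)\|_{C^{k'}}\le\kappa/(2L)$.

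Now $u=(L/\kappa)\chi(F_0-G)$ has norm at most one, and $F=G+(\kappa/L)(u+L\Omega)$ on $V$. □

THEOREM 2.4. *Let $U\subset\mathbb R^m$ be open and convex, let $F\in C^{m+1}(U)$ be strongly convex, and let $V\subset U$ be compact. Then $F$ is represented on $V$ by a model with $s\le3m^2$ rows whose measure has a continuous density with compact support. This model satisfies (A1)–(A5).*

PROOF. Let $u$ be supported in $\operatorname{int}X$ with $\|u\|_{C^{m+1}}\le1$. Put

$$h_0(t)=\max\{0,t_1,\dots,t_m\},\qquad \sigma=(\partial_1+\dots+\partial_m)\,\partial_1\cdots\partial_mu .$$

Almost everywhere, $(\partial_1+\dots+\partial_m)h_0=1-\mathbf 1_{\{t\le0\}}$. As $\partial_1\cdots\partial_mu$ has integral zero, integration by parts gives

$$(2.3)\qquad \int h_0(z-x)\sigma(z)\,dz=\int_{\{z\le x\}}\partial_1\cdots\partial_mu(z)\,dz=u(x).$$

The functions $\sigma_+$ and $\sigma_-$ are continuous, supported in $X$, and bounded by a constant depending only on $m$. Their images under $z_i$ and $z_i-z_{i'}$ therefore have continuous, uniformly bounded densities. Lemma 2.2 applies with $b=2$ and $n=m$. Lemmas 2.3 and 2.1 then give a model of type I with

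$$s\le 2m+\tfrac12m(m+1)+1+(m+1)\le3m^2 .$$

Every nonzero linear form has a bounded density under a measure of type I. This implies (A5), by [12, Propositions 3.7 and 3.8]. □

In (2.3) the function $u$ is stored in an $m$-dimensional density. The next theorem shows that univariate densities suffice if $F$ is smoother.

THEOREM 2.5. *Let $U\subset\mathbb R^m$ be open and convex, let $F\in C^k(U)$ with $k>3m$ be strongly convex, and let $V\subset U$ be compact. Then $F$ is represented on $V$ by a model with $s\le13m^2$ rows whose right-hand side has independent components. Each component has a continuous density and finite moments of all orders.*

PROOF. Fix $k'\in(3m,k)$. Let $u$ be supported in $\operatorname{int}X$ with $\|u\|_{C^{k'}}\le1$. We verify the assumptions of Lemma 2.2 for type II. All constants will depend only on $m$ and $k'$.

We use $n=2m+2$ variables $z=(w_0,\dots,w_{m+1},\xi_1,\dots,\xi_m)$ and the forms

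$$\tau_0=w_0,\qquad \tau_i=w_i+\xi_i\ \ (1\le i\le m),\qquad \tau_{m+1}=w_{m+1}-\xi_1-\dots-\xi_m .$$

Put $h_0=\max_i\tau_i$. The vector $A_0x$ has the entry $x_i$ in the place of $w_i$ for $1\le i\le m$, and zeros elsewhere.

*Step 1: one trigonometric polynomial.* Let $f$ be a real, 1-periodic trigonometric polynomial of degree at most $R\ge2$ in each of $m$ variables. Let $p_i$ be the least power of the $i$th prime that is at least $2R+1$. Put

$$N=p_1\cdots p_m,\qquad \ell=\frac1{4(m+1)N},\qquad \Xi=\prod_{i=1}^m\Big\{0,\frac1{p_i},\dots,\frac{p_i-1}{p_i}\Big\}.$$

Then $(2R+1)^m\le N\le cR^m$. By the Chinese remainder theorem, the sums $\Sigma(a)=a_1+\dots+a_m$, $a\in\Xi$, are distinct multiples of $1/N$.

Fix a smooth probability density $\rho$ supported in $[-1,1]$, and put $\rho_\ell(t)=\rho(t/\ell)/\ell$. With $\mathbf 1=(1,\dots,1)^T$, consider the operator

$$(\mathcal Tv)(x)=\iint v(x+t\mathbf 1-\omega)\,\rho_\ell(t)\prod_{i=1}^m\rho_\ell(\omega_i)\,d\omega\,dt$$

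on trigonometric polynomials of degree at most $R$ in each variable. Bernstein's inequality gives

$$\|\mathcal Tv-v\|_\infty\le4\pi m\ell R\|v\|_\infty\le\tfrac12\|v\|_\infty,$$

because $N\ge8R$. Hence there is such a polynomial $v$ with $\mathcal Tv=f$ and $\|v\|_\infty\le2\|f\|_\infty$.

Let $D(t)=\sum_{|\nu|\le R}e^{2\pi\mathrm i\nu t}$ be the Dirichlet kernel. Fix smooth functions $\chi$ and $\beta$, where $\chi=1$ on $[-2,2]$ with support in $[-3,3]$, and $\beta=1$ on $[-\frac14,\frac14]$ with support in $(-\frac12,\frac12)$. Define, for $1\le i\le m$,

$$G_0=\ell\rho_\ell,\qquad G_i=R^{-1}\chi D,\qquad \varrho_i(t)=\frac1{p_i}\sum_{\nu=0}^{p_i-1}\rho_\ell\Big(t-\frac\nu{p_i}\Big),$$

$$G_{m+1}(t)=-\frac{R^m}{\ell}\sum_{a\in\Xi}v(a)\,\beta\big(N(t-\Sigma(a))\big).$$

Give each $w_i$ the signed density $G_i'$, which has integral zero, and give each $\xi_i$ the density $\varrho_i$. All these functions are smooth and supported in $[-m-3,m+3]$. We claim that

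$$(2.4)\qquad \int h_0(z-A_0x)\prod_{i=0}^{m+1}G_i'(w_i)\prod_{i=1}^m\varrho_i(\xi_i)\,dz=f(x)\qquad(x\in X).$$

For a sufficiently large constant $T$, we have $\max_i\tau_i=T-\int_{-\infty}^T\prod_i\mathbf 1_{\{\tau_i\le t\}}\,dt$ on the relevant bounded set. Integrating over the $w_i$ first turns the left-hand side of (2.4) into

$$-\iint G_0(t)\,G_{m+1}(t+\xi_1+\dots+\xi_m)\prod_{i=1}^mG_i(t+x_i-\xi_i)\varrho_i(\xi_i)\,d\xi\,dt .$$

On the support of the integrand, $|t|\le\ell$ and $\xi=a+\omega$ with $a\in\Xi$ and $|\omega_i|\le\ell$. There the factor $G_{m+1}$ equals $-R^mv(a)/\ell$, and the cutoffs $\chi$ equal one. The rectangle rule on $\Xi$ is exact for degree $2R$, so

$$\frac1N\sum_{a\in\Xi}v(a)\prod_{i=1}^mD(x_i-a_i)=v(x)\qquad(x\in\mathbb R^m).$$

The integral therefore equals $(\mathcal Tv)(x)$, which proves (2.4).

The $L_1$-norm of $D$ over a period is at most $c\log R$. Together with Bernstein's inequality in $L_1$ [15], this gives, for $1\le i\le m$,

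$$(2.5)\qquad \|G_0'\|_1\le c,\quad \|G_i'\|_1\le c\log R,\quad \|G_i''\|_1\le cR\log R,\quad \|\varrho_i\|_1=1 .$$

Directly from the definition,

$$(2.6)\qquad \|G_{m+1}'\|_1\le cN\ell^{-1}R^m\|f\|_\infty\le cR^{3m}\|f\|_\infty .$$

Moreover, for $d\in\{1,2\}$ and all $t$,

$$(2.7)\qquad \int|G_i'(t-d\xi)|\,\varrho_i(\xi)\,d\xi\le\|G_i'\|_1+p_i^{-1}\|G_i''\|_1\le c\log R .$$

For the first inequality, bound each value of $|G_i'|$ by its mean plus its variation on an adjacent interval of length $d/p_i$.

*Step 2: all degrees at once.* Put $R_j=2^{j^2}$ and extend $u$ periodically. Jackson's theorem [15] provides trigonometric polynomials of degree at most $R$ in each variable within $cR^{-k'}$ of $u$. Taking differences, we obtain a uniformly convergent series

$$u=\sum_{j\ge1}u_j,\qquad \|u_j\|_\infty\le cR_{j-1}^{-k'},$$

where $u_j$ has degree at most $R_j$ in each variable.

Apply Step 1 to $f=u_j$ and $R=R_j$, and call the resulting densities those of *level* $j$. Put $\varepsilon_j=2^{-j^{3/2}}$. Multiply the density of $w_{m+1}$ by $\varepsilon_j^{-(2m+1)}$ and each of the other $2m+1$ densities by $\varepsilon_j$. This preserves (2.4). By (2.5), (2.6) and $k'>3m$, each density of level $j$ now has $L_1$-norm at most $cj^2\varepsilon_j$.

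Next let $B=(m+3)^2+2$ and $T_{i,j}=B^{(m+1)j+i}$ for $0\le i\le m$. Translate the densities of level $j$ as follows:

$$w_0\text{ by }T_{0,j},\qquad w_i\text{ by }T_{0,j}-T_{i,j},\qquad \xi_i\text{ by }T_{i,j}\quad(1\le i\le m),$$

$$w_{m+1}\text{ by }T_{0,j}+T_{1,j}+\dots+T_{m,j}.$$

This adds the same constant $T_{0,j}$ to all the $\tau_i$. Since the signed product measure has total mass zero, (2.4) is again preserved.

For each variable $z_\iota$, let $\sigma_\iota$ be the sum of its densities over all levels. The summands have disjoint supports that tend to infinity, so $\sigma_\iota$ is smooth. The translations grow only geometrically. Hence $|\sigma_\iota|$ has finite moments of all orders, and $\|\sigma_\iota\|_1\le c$.

Assign a level to each variable, and consider the product of the corresponding supports. We claim:

(S) If the variables occurring in $\tau_i-\tau_{i'}$ do not all have the same level, then $\tau_i-\tau_{i'}\ge2$ throughout this product, or $\tau_i-\tau_{i'}\le-2$ throughout.

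Indeed, the translation of $\tau_i-\tau_{i'}$ is a combination of the numbers $T_{\iota,j}$ with integer coefficients in $[-2,2]$. If the coefficients of all the $T_{0,j}$ vanish, then $w_i$ and $w_{i'}$ have a common level $j$. In that case the combination equals $\sum_\iota d_\iota(T_{\iota,j_\iota}-T_{\iota,j})$, where $j_\iota$ is the level of $\xi_\iota$ and $d_\iota$ is its coefficient in $\tau_i-\tau_{i'}$. Under the assumption of (S), the combination is thus nontrivial, and so it is a nonzero multiple of $B$. Before translation, $|\tau_i-\tau_{i'}|\le(m+3)^2$. This proves (S).

Now expand $\prod_\iota\sigma_\iota(z_\iota)$ according to levels. Suppose that the levels in one term are not all equal. Then (S) applies to some pair $\tau_i,\tau_0$. For $x\in X$, one of these two forms never attains the maximum $h_0(z-A_0x)$ on the support of the term. The maximum then does not depend on the corresponding variable $w_i$ or $w_0$, whose density has integral zero. So the term contributes nothing. By absolute convergence and (2.4),

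$$(2.8)\qquad \int h_0(z-A_0x)\prod_{\iota=1}^n\sigma_\iota(z_\iota)\,dz=\sum_ju_j(x)=u(x)\qquad(x\in X).$$

*Step 3: nonnegative product measures.* For $0\le t\le1$ let $\theta_t$ have the density

$$\prod_{\iota=1}^n\big(|\sigma_\iota(z_\iota)|+t\sigma_\iota(z_\iota)\big).$$

This measure is of type II. Its density is a polynomial in $t$ whose coefficient of $t^n$ is $\prod_\iota\sigma_\iota$. Taking an $n$th difference in (2.8) gives

$$u(x)=\frac{n^n}{n!}\sum_{\nu=0}^n(-1)^{n-\nu}\binom n\nu\int h_0(z-A_0x)\,\theta_{\nu/n}(dz).$$

It remains to check the density condition of Lemma 2.2. A difference of two forms that depends on $x$ can be written, up to sign, as $w_i+d\xi_i$ plus a linear form in the other variables, with $1\le i\le m$ and $d\in\{1,2\}$. By (S), its distribution under $\theta_t$ receives contributions on $(-2,2)$ only when all variables occurring in it have a common level $j$. The contribution of level $j$ is the convolution of a continuous, compactly supported function with a finite measure. It is therefore continuous, and by (2.7) it is at most $c\varepsilon_j^2\log R_j$. These bounds are summable.

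Lemma 2.2 now applies with $b=n+1$. Lemmas 2.3 and 2.1 give a model of type II with

$$s\le(2m+3)(2m+2)+\tfrac12m(m+1)+1+(m+1)\le13m^2 .\qquad\square$$

REMARK 2.6. The densities just constructed need not be bounded. If $k>m^2+4m$, they can be chosen bounded, and then (A5) holds as well. To see this, note that the maximum norms of $G_0'$, $G_i'$ and $\varrho_i$ in Step 1 are at most $cR^m$, $cR$ and $cR^{m-1}$. The bound (2.6) also holds for the maximum norm of $G_{m+1}'$. Divide the first $2m+1$ densities by the respective powers of $R$, and multiply the last one by $R^{m^2+m}$. The proof goes through with $k'>m^2+4m$. Under independent components with bounded densities, every nonzero linear form has a bounded density, which gives (A5) as before.

Both theorems bound the number of rows of $W$ in terms of $m$. The following example shows that the number of columns admits no such bound, and that strict convexity is not enough.

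EXAMPLE 2.7. Let $d_1,\dots,d_l$ be the vertices of $M$, and put $a_i=-A^Td_i$. If the model represents a $C^2$ function $F$ on an open set, then on that set

$$(2.9)\qquad \nabla^2F(x)\in\operatorname{cone}\{(a_i-a_{i'})(a_i-a_{i'})^T:i<i'\}.$$

Indeed, the functions $\lambda^{-1}\log\sum_i\exp(\lambda(d_i^Tz+a_i^Tx))$ have their Hessians in this closed convex cone. They converge uniformly to $h(z-Ax)$ as $\lambda\to\infty$. Integration against $\mu$ and against nonnegative test functions in $x$ gives (2.9).

On $U=\{x:x_2>0\}$ consider the analytic functions

$$F_\varepsilon(x)=\frac{x_1^2}{x_2}+(x_2-1)^4+\sum_{i\ge3}x_i^2+\varepsilon\|x\|^2 .$$

They are strongly convex for $\varepsilon>0$, and $F_0$ is strictly convex. Suppose that $F_\varepsilon$ is represented on the ball of radius $\frac12$ about $e_2$. At $x=te_1+e_2$ with $|t|<\frac12$, the Hessian form is at least $2$ in the direction $e_1$. In the direction $te_1+e_2$ it is at most $3\varepsilon$. By (2.9), some difference $b=a_i-a_{i'}$ satisfies $b_1\ne0$ and $(t+b_2/b_1)^2\le3\varepsilon/2$.

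Thus at most $l^2/2$ intervals of length $\sqrt{6\varepsilon}$ cover $(-\frac12,\frac12)$. This is impossible for $\varepsilon=0$, and it forces $l\ge c\varepsilon^{-1/4}$ for $\varepsilon>0$. The number of columns of $W$ is at least $\log_2l$.

**3. Optimality of the smoothness assumptions.** In this section only (A1)–(A3) are assumed, and the size of $W$ is arbitrary. Unless stated otherwise, constants may depend on the model. With $d_i$ and $a_i$ as in Example 2.7, write

$$P_z(x)=h(z-Ax)=\max_{1\le i\le l}\ell_i(x,z),\qquad \ell_i(x,z)=d_i^Tz+a_i^Tx .$$

A nonempty index set $S$ is called *affinely independent* if the family $(a_i)_{i\in S}$ is.

LEMMA 3.1. *There are integer-valued functions $c_S(z)$, determined by the signs of finitely many linear forms in $z$, such that*

$$P_z(x)=\sum_{S\text{ affinely independent}}c_S(z)\max_{i\in S}\ell_i(x,z)\qquad\text{for all }x,z.$$

PROOF. Let $S$ be affinely dependent. Choose $\lambda\ne0$ with $\sum_{i\in S}\lambda_i=0$ and $\sum_{i\in S}\lambda_ia_i=0$. Then $\gamma(z)=\sum_{i\in S}\lambda_i\ell_i(x,z)$ is a linear form in $z$ alone.

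If $\gamma(z)\ge0$, let $S_+$ and $S_-$ be the sets where $\lambda_i$ is positive and negative, respectively. Otherwise interchange them. In either case $\min_{i\in S_-}\ell_i\le\max_{i\in S_+}\ell_i$ for all $x$. It follows that

$$\sum_{S'\subset S_-}(-1)^{|S'|}\max_{i\in S\setminus S'}\ell_i=0 .$$

Indeed, for fixed $x$ an index minimizing $\ell_i$ over $S_-$ is never needed in these maxima, so the terms cancel in pairs. The maximum over $S$ is thereby expressed through maxima over smaller sets. Induction on $|S|$ completes the proof. □

We now construct functionals that detect only the vertices of $P_z$. Fix once and for all a smooth function $\Psi\not\equiv0$ with compact support in $(-\frac12,\frac12)^m$.

For every affinely independent $S$ with $|S|\le m$, choose a unit vector orthogonal to all $a_i-a_{i'}$, $i,i'\in S$. List these vectors as $v_1,\dots,v_r$, adding one if necessary so that $r\ge2$. Put

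$$\phi=(-1)^r\partial_{v_1}^2\cdots\partial_{v_r}^2\Psi .$$

For $0<\delta\le\frac12$ and $\Gamma\subset\delta\mathbb Z^m\cap X$, define $\Lambda f\in\mathbb R^\Gamma$ by

$$(\Lambda f)_\xi=\int f(\xi+\delta w)\phi(w)\,dw\qquad(\xi\in\Gamma).$$

We equip $\mathbb R^\Gamma$ with the sum norm $\|\cdot\|_1$. Constants will not depend on $\delta$ or $\Gamma$.

LEMMA 3.2. *For each affinely independent $S$ with $|S|=m+1$ there are a linear map $x_S:\mathbb R^s\to\mathbb R^m$ and a smooth, compactly supported function $K_S$, both independent of $\delta$, such that*

$$(3.1)\qquad (\Lambda P_z)_\xi=\delta\sum_{|S|=m+1}c_S(z)\,K_S\Big(\frac{\xi-x_S(z)}\delta\Big).$$

*In particular,*

$$(3.2)\qquad \|\Lambda P_z\|_1\le c\delta\quad\text{for all }z,\qquad \|\Lambda(Q_\mu\circ A)\|_1\le c\delta .$$

PROOF. If $|S|\le m$, the function $\max_{i\in S}\ell_i(\cdot,z)$ is affine along all lines parallel to one of $v_1,\dots,v_r$. Hence $\Lambda$ annihilates it.

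If $|S|=m+1$, let $x_S(z)$ be the unique point at which all $\ell_i(\cdot,z)$, $i\in S$, agree. Up to an additive constant, their maximum is $h_S(x-x_S(z))$, where $h_S(x)=\max_{i\in S}a_i^Tx$. Lemma 3.1 and homogeneity give (3.1) with

$$K_S(\zeta)=\int h_S(\zeta+w)\phi(w)\,dw .$$

This function is smooth. As above, it vanishes unless every index in $S$ attains the maximum somewhere on $\zeta+[-\frac12,\frac12]^m$. In that case all the numbers $(a_i-a_{i'})^T\zeta$, $i,i'\in S$, are bounded, and so is $\zeta$.

For given $z$, only boundedly many coordinates in (3.1) are therefore nonzero. This proves the first estimate in (3.2). The second follows by integration. □

Our counterexamples have a common form. For $j\ge2$ let

$$\delta_j=2^{-j^2},\qquad \Gamma_j=\delta_j\mathbb Z^m\cap(2^{-j},2^{1-j})^m .$$

Then $|\Gamma_j|=\delta_j^{-m+o(1)}$ as $j\to\infty$. For a noninteger $k>2$ and signs $\sigma_\xi\in\{-1,1\}$, put

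$$(3.3)\qquad F(x)=\|x\|^2+\eta\sum_{j\ge2}\delta_j^k\sum_{\xi\in\Gamma_j}\sigma_\xi\Psi\Big(\frac{x-\xi}{\delta_j}\Big).$$

The terms of the double sum have disjoint supports and uniformly bounded $C^k$-norms, and their $C^{\lfloor k\rfloor}$-norms tend to zero. Thus $F\in C^k(\mathbb R^m)$. We fix $\eta>0$ so small that $F$ is strongly convex for every choice of signs.

Since $r\ge2$, the operator $\Lambda$ annihilates $\|x\|^2$. For $\delta=\delta_j$ and $\Gamma=\Gamma_j$ we obtain

$$(3.4)\qquad (\Lambda F)_\xi=\eta\gamma\,\delta_j^k\sigma_\xi,\qquad \gamma=\int(\partial_{v_1}\cdots\partial_{v_r}\Psi)^2\,dw>0 .$$

Positivity holds because a nonzero directional derivative is injective on smooth functions with compact support.

THEOREM 3.3. *For every $k<m+1$ there is a strongly convex function of class $C^k$ on $\mathbb R^m$ that no model represents on any neighbourhood of the origin.*

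PROOF. We may assume that $k>2$ is not an integer. Take (3.3) with all signs positive. If a model represented $F$ near the origin, then (3.2) and (3.4) would give $|\Gamma_j|\delta_j^k\le c\delta_j$ for all large $j$. This contradicts $k<m+1$. □

For independent components a bound on the size of $\Lambda(Q_\mu\circ A)$ is not enough. We show instead that this vector is determined very accurately by far fewer than $\delta^{-m}$ parameters.

LEMMA 3.4. *Let $\mu=\mu_1\otimes\dots\otimes\mu_s$ and $0<\varepsilon<\frac12$. For each $\delta$ there is a probability measure $\nu=\nu_1\otimes\dots\otimes\nu_s$ such that each $\nu_i$ consists of at most $c\delta^{-m+\varepsilon}\log(1/\delta)$ atoms in $[-2\delta^{-2m},2\delta^{-2m}]$, and*

$$\|\Lambda(Q_\mu\circ A)-\Lambda(Q_\nu\circ A)\|_1\le c\,\delta^{2m-6\varepsilon}.$$

*The constant $c$ may depend on the model and on $\varepsilon$.*

PROOF. Put

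$$N=\lceil\delta^{-m+\varepsilon}\rceil,\qquad J=N\delta^{1+\varepsilon}\ge\delta^{-m+1+2\varepsilon}>1,\qquad p=\lceil2m/\varepsilon\rceil .$$

Let $T_*$ be a power of two between $\delta^{-2m}$ and $2\delta^{-2m}$. Divide $[-T_*,T_*)$ into the shells $[-1,0)$, $[0,1)$, $[-2T,-T)$ and $[T,2T)$, where $T=1,2,4,\dots,T_*/2$. By (A3), a shell of length $T$ has $\mu_i$-measure at most $c/T$.

Subdivide each shell at equidistant points and at the quantiles of the restriction of $\mu_i$. This partitions it into at most $cN$ single points and open intervals $I$, where

$$(3.5)\qquad |I|\le T/N,\qquad \mu_i(I)\le c/(TN).$$

Keep the mass of $\mu_i$ at the single points, and move the mass outside $[-T_*,T_*)$ to zero. On each $I$, replace $\mu_i$ by a nonnegative measure with at most $p$ atoms in $I$ and the same moments of orders $0,\dots,p-1$. This is possible by Richter's theorem [11]: the integrals of $p$ integrable functions can be reproduced by a nonnegative measure with at most $p$ atoms. The resulting $\nu_i$ has the required support. Its first absolute moment does not exceed that of $\mu_i$.

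We replace the factors of $\mu$ one at a time. Consider the $i$th replacement. Fix the other coordinates $z'$, and let $f(t)\in\mathbb R^\Gamma$ be $\Lambda P_z$ as a function of $t=z_i$.

The coefficients $c_S(z)$ are constant in $t$ between a bounded number of break points. Between these points, (3.1) gives $\|f'\|_1\le c$ and $\|f^{(p)}\|_1\le c\delta^{1-p}$. Since $f$ is continuous, it is Lipschitzian with constant $c$. Also $\|f\|_1\le c\delta$. We estimate $\|\int f\,d(\mu_i-\nu_i)\|_1$ in four parts.

(i) The mass moved to zero is at most $c/T_*$. It contributes at most $c\delta^{2m+1}$.

(ii) Only boundedly many intervals contain a break point. By (3.5), each contributes at most $c|I|\mu_i(I)\le cN^{-2}\le c\delta^{2m-2\varepsilon}$.

(iii) On any other interval with $|I|\le\delta^{1+\varepsilon}$, Taylor's formula and the matching of moments give an error of at most $c\mu_i(I)\delta(|I|/\delta)^p$. The sum of these errors is at most $c\delta^{1+\varepsilon p}\le c\delta^{2m}$.

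(iv) Each remaining interval has length greater than $\delta^{1+\varepsilon}$, and so lies in a shell with $T>J$. Hence $|t|\ge J$ on $I$, and $\mu_i(I)\le c/(JN)$. By (3.1), $f$ is constant on $I$ unless some $x_S$ that depends on $t$ satisfies $\|x_S(z)\|\le c$ at a point of $I$.

For fixed $z'$, the values of $t$ with this last property form boundedly many intervals of bounded length. All of them satisfy $|t|\le c(1+\|z'\|)$. They meet at most $c\delta^{-1-\varepsilon}$ of the intervals under consideration, and they meet none unless $c(1+\|z'\|)\ge J$. The contribution of (iv) is therefore at most

$$c\,\delta\cdot\frac{\delta^{-1-\varepsilon}}{JN}\,\mathbf 1_{\{c(1+\|z'\|)\ge J\}}=c\,\delta J^{-2}\,\mathbf 1_{\{c(1+\|z'\|)\ge J\}} .$$

Now integrate over $z'$, whose first moment is bounded at every stage of the replacement. By Markov's inequality, (iv) contributes at most

$$c\delta J^{-3}\le c\delta^{3m-2-6\varepsilon}\le c\delta^{2m-6\varepsilon},$$

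because $m\ge2$. Adding the four estimates over the $s$ replacements proves the lemma. □

THEOREM 3.5. *For every $k<3m$ there is a strongly convex function of class $C^k$ on $\mathbb R^m$ that no model with independent components of the right-hand side represents on any neighbourhood of the origin.*

PROOF. We may assume that $k>2$ is not an integer. Choose $\varepsilon\in(0,\frac12)$ with $k<3m-6\varepsilon$. Write $\delta=\delta_j$ and $\Gamma=\Gamma_j$.

Suppose that each $\nu_i$ has atoms $t_{i,1},\dots,t_{i,n}$ with weights $\pi_{i,1},\dots,\pi_{i,n}$, where zero weights are allowed. The $\xi$-coordinate of $\Lambda(Q_\nu\circ A)$ is then

$$(3.6)\qquad (-1)^r\sum_{n_1,\dots,n_s=1}^n\ \prod_{i=1}^s\pi_{i,n_i}\int\max_{\iota\le l}\Big\{\sum_{i=1}^s(d_\iota)_i\,t_{i,n_i}+a_\iota^T(\xi+\delta w)\Big\}\,\partial_{v_1}^2\cdots\partial_{v_r}^2\Psi(w)\,dw .$$

This expression is specified by the positive integers $s,l,r,n$ and by $l(s+m)+rm+2sn$ real parameters. It is defined for arbitrary values of those parameters.

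Let $\mathcal L_j\subset\mathbb R^{\Gamma_j}$ be the set of all vectors (3.6) with at most $\delta^{-m+\varepsilon/2}$ real parameters, each an integer multiple of $\delta^{7m}$ of modulus at most $\delta^{-3m}$. This finite set does not depend on any model. With a constant depending only on $m$,

$$\log|\mathcal L_j|\le c\,\delta_j^{-m+\varepsilon/2}\log(1/\delta_j)=o(|\Gamma_j|).$$

For fixed $b\in\mathcal L_j$, choose the signs $\sigma_\xi$, $\xi\in\Gamma_j$, independently and uniformly. By Hoeffding's inequality, the probability that $\sigma_\xi b_\xi\le0$ holds for fewer than $|\Gamma_j|/4$ indices is at most $\exp(-|\Gamma_j|/8)$. For every large $j$ we can therefore fix the signs so that

$$(3.7)\qquad |\{\xi\in\Gamma_j:\sigma_\xi b_\xi\le0\}|\ge|\Gamma_j|/4\qquad\text{for all }b\in\mathcal L_j .$$

Choose the remaining signs arbitrarily, and define $F$ by (3.3).

Suppose that a model with independent components represents $F$ near the origin. For large $j$ we have $\Lambda F=\Lambda(Q_\mu\circ A)$. Take $\nu$ from Lemma 3.4, and round all real parameters in (3.6) to multiples of $\delta^{7m}$. For large $j$ the result is a vector $b\in\mathcal L_j$.

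The maximum in (3.6) has modulus at most $c\delta^{-2m}$. Rounding changes the weights of each factor by a total of at most $n\delta^{7m}\le\delta^{6m}$. The numbers $s,l,r$ and the vectors $d_\iota,a_\iota,v_\iota$ do not depend on $j$. Hence rounding changes each coordinate by at most $c\delta^{4m}$, and the whole vector by at most $c\delta^{3m}$. Lemma 3.4 now gives

$$\|\Lambda F-b\|_1\le c\,\delta_j^{2m-6\varepsilon}.$$

On the other hand, (3.4) and (3.7) give

$$\|\Lambda F-b\|_1\ge\tfrac14\eta\gamma\,|\Gamma_j|\,\delta_j^k=\delta_j^{\,k-m+o(1)} .$$

Since $k-m<2m-6\varepsilon$, these estimates are incompatible for large $j$. □

REMARK 3.6. For each $k$ with $m+1\le k<3m$, Theorems 2.4 and 3.5 provide a $C^k$ function that is an expected recourse near the origin, but only with dependent components. For $m=2$, three continuous derivatives always suffice in general, five do not always suffice with independence, and seven do.

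Two borderline cases are not decided here. The first is representation by arbitrary models when the derivatives of order $m$ are merely Lipschitzian. The second is representation with independent components at $k=3m$. We also leave open whether the components in Theorem 2.5 can be given bounded supports.
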